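# How Finely Can Possibilistic Lotteries Be Ranked Under Betweenness?

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine how far the discriminating power of Giang and Shenoy's binary possibilistic utility can be raised while keeping *betweenness*, the requirement that a mixture of two lotteries is ranked between them. We consider complete and transitive preferences, $n$ prizes and an uncertainty scale with $k+1$ levels. Binary utility has $2k+1$ indifference classes. We show that, for max-min mixtures, the largest number compatible with betweenness is exactly $1+k(n-1)(n+2)/2$. More generally, for any smooth t-norm on the scale, the maximum is the number of lotteries with at most two prizes, less $\binom{n-1}{2}$ for each idempotent level other than the bottom and the top. For max-min mixtures we also prove a representation theorem for betweenness, and we find the exact maximum number of classes in a betweenness refinement of any given binary utility.

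## 1 Introduction

This paper asks how many distinctions a possibilistic decision criterion can make if it ranks every mixture between its components.

Giang and Shenoy [6] object that the pessimistic and optimistic utilities of Dubois *et al.* [3] produce unreasonable ties. A pessimist, for example, is indifferent between the worst prize for sure and a lottery in which the best and the worst prizes are both fully possible. Their binary utility removes all ties among lotteries on these two prizes, but ties return for other pairs of prizes. Weng [13] observed that, on a scale with $k+1$ levels, binary utility has only $2k+1$ indifference classes and lexicographic combinations of the two older utilities (see also [7]) have at most $(k+1)^2$. He obtained finer criteria, in the line of Fargier and Sabbadin [4], by changing the rule that reduces compound lotteries.

We keep the reduction rule and look for the best possible criterion. Besides completeness and transitivity we assume only betweenness, the weakening of independence that Chew [1] and Dekel [2] studied for probabilistic lotteries. The pessimistic, optimistic and binary utilities all satisfy it. It allows a number of classes that is quadratic in the number of prizes, but only linear in the number of levels. To our knowledge, neither the exact bounds nor the representation given below were known for graded possibility.

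The paper proceeds as follows. Section 2 recalls possibilistic lotteries and the three utilities. In section 3 we introduce betweenness and prove a representation theorem for max-min mixtures. In section 4 we prove the bounds, construct preferences that attain them, and give an example. Section 5 concludes.

## 2 Pessimistic, Optimistic and Binary Utilities

In this section we recall the framework of [3, 6], with the levels of uncertainty renamed as integers.

### 2.1 Lotteries and Mixtures

The uncertainty scale is $V=\{0,1,\dots,k\}$, where $k\ge1$ stands for full possibility. The set $X$ of prizes has $n\ge2$ elements. A *lottery* is a mapping $\pi:X\to V$ with $\max_x\pi(x)=k$, and $\Pi_X$ is the set of lotteries. We write $\pi(A)=\max_{x\in A}\pi(x)$ and identify a prize with the lottery that gives it for sure. A decision assigns prizes to states. It induces the lottery in which each prize has the largest possibility of a state that yields it.

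Fix a set $E\subseteq V$ containing $0$ and $k$, and let $r=|E|-2$. Define

$$a*b=\begin{cases}\max(e',a+b-e)&\text{if } a,b\in[e',e]\text{ for consecutive elements } e'<e\text{ of }E,\\ \min(a,b)&\text{otherwise.}\end{cases}\tag{1}$$

These operations are the *smooth t-norms* on $V$ [10]. They are commutative, associative and monotone, with unit $k$. They are also *divisible*: if $b\le a$ then $a*c=b$ for some $c$. The elements of $E$ are the idempotents, and $e*a=\min(e,a)$ for $e\in E$.

The choice $E=V$ gives the minimum, which is the operation used in [6]. The choice $E=\{0,k\}$ gives the Łukasiewicz t-norm. It adds the disbelief degrees $k-a$ and truncates at $k$, so it is a finite version of the Spohnian mixture of [5].

For weights with $\max_i\lambda_i=k$, the *mixture* of $\pi_1,\dots,\pi_m$ is

$$(\lambda_1/\pi_1,\dots,\lambda_m/\pi_m)(x)=\max_i\ \lambda_i*\pi_i(x).\tag{2}$$

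A *two-prize lottery* has at most two prizes of positive possibility. There are $n+(2k-1)\binom n2$ of them. Those on $\{x,y\}$ are

$$\sigma_i(x,y)=(\min(i,k)/x,\ \min(2k-i,k)/y),\qquad 0\le i\le 2k.$$

They run from $\sigma_0=y$ to $\sigma_{2k}=x$. We also write

$$h_j(x,y)=(j/x,\,k/y),\qquad f_j(x,y)=(k/x,\,j/y).$$

When $x$ is better than $y$, these express a *hope* of $x$ and a *fear* of $y$, each of degree $j$.

### 2.2 The Three Utilities

Let $\varphi$ be an order preserving map of $V$ onto a utility scale, $\nu$ the order reversing involution of that scale, and $v$ an assignment of utilities to prizes. The pessimistic and optimistic utilities are

$$QU^-(\pi)=\min_x\max(\nu\varphi(\pi(x)),v(x)),\qquad QU^+(\pi)=\max_x\min(\varphi(\pi(x)),v(x)).$$

Binary utility takes its values in the pairs $\langle\lambda,\mu\rangle$ with $\max(\lambda,\mu)=k$. We identify the pair $\langle\min(i,k),\min(2k-i,k)\rangle$ with the integer $i\in\{0,\dots,2k\}$, which preserves the order. Each prize receives a value $u(x)=\langle\lambda_x,\mu_x\rangle$, with $u(\overline x)=2k$ for the best prize and $u(\underline x)=0$ for the worst. Then

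$$QU(\pi)=\big\langle\max_x\min(\pi(x),\lambda_x),\ \max_x\min(\pi(x),\mu_x)\big\rangle.$$

For max-min mixtures, Giang and Shenoy characterize $QU$ by four axioms: total pre-order ($B1$), qualitative monotonicity ($B2$), substitutability ($B3$) and continuity ($B4$). Axiom $B2$ says that preference increases strictly along $\sigma_0(\overline x,\underline x),\dots,\sigma_{2k}(\overline x,\underline x)$. We say that $B2$ *holds for the pair* $x\succ y$ if the same is true of the lotteries $\sigma_i(x,y)$.

Two facts follow directly from the definition:

$$QU(\pi)\ge i\iff\begin{cases}\pi(\{x:u(x)\ge i\})\ge i&\text{if }1\le i\le k,\\ \pi(\{x:u(x)<i\})\le 2k-i&\text{if }k<i\le2k,\end{cases}\tag{3}$$

$$QU(\sigma_i(x,y))=\operatorname{median}(i,u(x),u(y))\quad\text{if }u(x)\ge u(y).\tag{4}$$

## 3 Possibilistic Betweenness

We study the following system of axioms, denoted by $\mathcal S_B$.

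$B1$ (Total pre-order) The relation $\succeq$ on $\Pi_X$ is complete and transitive.

$BT$ (Betweenness) If $\pi\succeq\rho$ and $\max(\lambda,\mu)=k$, then $\pi\succeq(\lambda/\pi,\mu/\rho)\succeq\rho$.

Betweenness keeps one consequence of each of the two attitude axioms discarded in [6]. A mixture is pointwise at least as large as one of its components. Hence uncertainty aversion implies the left comparison in $BT$, and uncertainty attraction implies the right one. Neither comparison alone forces any tie, as a linear extension of the pointwise order, or its reverse, shows.

Betweenness also follows from weak independence [13], which says that replacing a component of a mixture by a weakly preferred one does not worsen the mixture. Our upper bounds therefore cover every weakly independent total pre-order.

A set of lotteries is *convex* if it is closed under mixtures of two lotteries. It is then closed under (2), since we can start from a term of weight $k$ and add the others one at a time. A *hemispace* is a convex set with a convex complement. An *upper set* of $\succeq$ is a set $H$ such that $\rho\succeq\pi\in H$ implies $\rho\in H$. Under $B1$, axiom $BT$ says precisely that every upper set is a hemispace.

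Every set $\{\pi:\pi(A)\ge t\}$ is a hemispace. The upper sets of $QU^-$, $QU^+$ and $QU$ are such sets or their complements, so all three utilities satisfy $\mathcal S_B$.

We need three lemmas. The first uses the sectors of max-min convexity (see Nitica and Sergeev [11]). For $k=1$, its part (b) goes back to Gul and Pesendorfer's treatment of set betweenness [8]. A reduction to two coordinates also underlies the description of max-plus hemispaces by Katz, Nitica and Sergeev [9].

**Lemma 1** *(a) If $H,H'$ are hemispaces and every two-prize lottery of $H$ lies in $H'$, then $H\subseteq H'$. (b) Under $\mathcal S_B$, every lottery is indifferent to a two-prize lottery.*

**Proof:** Let $C,C'$ be convex and $\pi\notin C\cup C'$. We find a two-prize lottery outside $C\cup C'$. For $x$ with $\pi(x)>0$, let $S_x$ be the set of lotteries $\rho$ such that, for some $\alpha\in V$, we have $\alpha*\rho\le\pi$ and $\alpha*\rho(x)=\pi(x)$.

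Suppose $C$ meets every $S_x$, say at $\rho_x$ with weight $\alpha_x$. Then $\pi=\max_x\alpha_x*\rho_x$, and $\alpha_x=k$ whenever $\pi(x)=k$. This puts $\pi$ in $C$, a contradiction. So some $S_x$ misses $C$, and likewise some $S_y$ misses $C'$.

If $x=y$, the prize $x$ lies in $S_x$. Otherwise we may assume $\pi(x)\ge\pi(y)$ and choose $\beta$ with $\pi(x)*\beta=\pi(y)$. Then $(k/x,\beta/y)$ lies in $S_x\cap S_y$, with $\alpha=\pi(x)$.

For (a), take $C=\Pi_X\setminus H$ and $C'=H'$. For (b), take the lotteries strictly better and strictly worse than $\pi$. ∎

The second lemma is the source of the forced ties.

**Lemma 2** *Let $H$ be a hemispace, $j\in E$, and $x,y,w$ prizes.*

*(a) If $y\notin H$, $h_j(x,y)\in H$ and $h_j(x,w)\notin H$, then $f_j(x,w)\notin H$.*

*(b) If $x\in H$, $f_j(x,y)\notin H$ and $f_j(w,y)\in H$, then $h_j(w,y)\in H$.*

**Proof:** Since $j*j=j$,

$$(k/h_j(x,y),\ j/f_j(x,w))=(j/x,\ k/y,\ j/w)=(k/y,\ j/h_j(x,w)).$$

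In (a), the right side is outside $H$. If $f_j(x,w)$ were in $H$, the left side would be inside. Part (b) is (a) applied to the complement of $H$. ∎

We now build hemispaces. A *priority rule* consists of a threshold $t_x\in\{1,\dots,k\}$ for each prize and a linear order $\lhd$ on $X$. Let $\hat t$ denote the least element of $E$ that is at least $t$. A prize $x$ is *active* in $\pi$ if $\pi(x)\ge t_x$. Its *score* is then

$$\big(-\hat t_x,\ \min(\pi(x),\hat t_x)-t_x\big).$$

We call the second entry the *margin*. The *winner* $W(\pi)$ is the active prize with the lexicographically largest score, ties going to the prize that comes first in $\lhd$. A fully possible prize is active, so a winner exists.

Call $x$ *stronger* than $y$ if $t_x<t_y$, or if $t_x=t_y$ and $x\lhd y$. Comparing scores shows that the stronger prize $x$ wins a lottery $\pi$ on $\{x,y\}$ exactly when $\pi(x)\ge d(x,y)$, where

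$$d(x,y)=\begin{cases}t_x&\text{if }\hat t_x<\hat t_y,\\ t_x+\hat t_y-t_y+[\,y\lhd x\,]&\text{if }\hat t_x=\hat t_y.\end{cases}\tag{5}$$

The bracket is $1$ if its condition holds and $0$ otherwise.

**Lemma 3** *For every priority rule and every $G\subseteq X$, the set $W^{-1}(G)$ is a hemispace.*

**Proof:** It suffices to show that the winner of a mixture is the winner of one of its components. Extend $W$ to unnormalized vectors that have an active prize. Scores are nondecreasing in $\pi(x)$, so the winner of a pointwise maximum of two vectors is the winner of one of them. It remains to show that $W(\lambda*\pi)=W(\pi)$ whenever $\lambda*\pi$ has an active prize.

Let $w=W(\pi)$ and $e=\hat t_w$, and let $e'$ precede $e$ in $E$. A prize active in $\lambda*\pi$ is active in $\pi$, so its threshold exceeds $e'$. Hence $\lambda>e'$.

If $\lambda\ge e$, then $\min(\lambda*a,e)=\min(a,e)$ for all $a$. The prizes with $\hat t_x=e$ keep their status and their scores, and $w$ still wins.

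If $e'<\lambda<e$, only prizes with $\hat t_x=e$ can remain active. By (1), their margins all fall by $e-\lambda$, and those whose margin would be negative become inactive. Again $w$ wins. ∎

We call the prizes in $G$ *good* and the others *bad*. When $E=V$ all margins are zero, and a priority rule is a *priority list*: the prizes are listed with nondecreasing thresholds, and the first one to reach its threshold wins. This is a special decision list in the sense of Rivest [12].

The representation theorem is a possibilistic counterpart of Dekel's [2]. As there, the test applied to a lottery may depend on the level of preference to be reached.

**Theorem 1** *For max-min mixtures, a total pre-order satisfies $BT$ iff each of its upper sets equals $W^{-1}(G)$ for some priority list and some $G\subseteq X$.*

**Proof:**

($\Leftarrow$) This is Lemma 3.

($\Rightarrow$) Let $H$ be a hemispace and $G=H\cap X$. The *side* of a prize is whichever of $H$ and its complement contains it. Prizes on different sides are *opponents*. Say that $x$ *prevails* over an opponent $y$ at level $j$ if $h_j(x,y)$ is on the side of $x$. Mixing with $x$ shows that it then prevails at all higher levels.

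Write $x\to y$ if $x$ prevails over $y$ at level $k$. For opponents, exactly one of $x\to y$ and $y\to x$ holds. Let $t_x$ be the least level at which $x$ prevails over some opponent, or $k$ if there is none.

Suppose $x\to y$. Mixing with $x$ shows that every $f_j(x,y)$ is on the side of $x$. By Lemma 2(a), applied to that side, $x$ prevails over $y$ at level $t_x$. So a lottery $\pi$ on $\{x,y\}$ is on the side of $x$ iff $\pi(x)\ge t_x$.

Moreover, $t_x\le t_y$. Otherwise put $j=t_y<t_x$. Then $y$ prevails over some opponent at level $j$, and $f_j(y,x)=h_j(x,y)$ is on the side of $y$. By Lemma 2(a), $y$ prevails over $x$, contrary to $x\to y$.

The relation $\to$ has no cycle. In a cycle, the arrows leaving good prizes cover all its vertices, and so do the arrows leaving bad prizes. The lottery equal to $k$ on the cycle and $0$ elsewhere would be both a mixture of members of $H$ and a mixture of nonmembers.

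Let $\lhd$ be a linear extension of $\to$. If $x\to y$, then $x$ is stronger than $y$ and $d(x,y)=t_x$. Thus $H$ and $W^{-1}(G)$ contain the same two-prize lotteries. By Lemmas 1(a) and 3 they are equal. ∎

## 4 The Finest Rankings

In this section we count indifference classes. Given a preference satisfying $\mathcal S_B$, we name the prizes $1\preceq2\preceq\dots\preceq n$. For $x>y$ and $i<i'$, divisibility shows that $\sigma_i(x,y)$ is a mixture of $y$ and $\sigma_{i'}(x,y)$. Hence $BT$ gives

$$y=\sigma_0(x,y)\preceq\sigma_1(x,y)\preceq\dots\preceq\sigma_{2k}(x,y)=x.\tag{6}$$

Call a class *crisp* if it contains a prize or a lottery $\sigma_k(x,y)$. Fix a level $0<j<k$ and drop the subscript from $h_j$ and $f_j$. A *hope class of $x$* is a non-crisp class containing some $h(x,y)$ with $y<x$. A *fear class of $y$* is a non-crisp class containing some $f(x,y)$ with $x>y$. By Lemma 1(b), every non-crisp class is a hope or fear class at some level.

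A *gap* is a pair of consecutive hope classes of one prize, or of consecutive fear classes of one prize. The next lemma shows that hope gaps and fear gaps compete for the same pairs of prizes.

**Lemma 4** *Assume $\mathcal S_B$, and let $j\in E$ with $0<j<k$. Each gap at level $j$ can be assigned a prize $z$, strictly between its two classes, so that the following hold.*

*(a) For a hope gap of $x$, we have $1<z<x$ and $f(x,z-1)\preceq z$. We charge this gap to the pair $(x,z-1)$.*

*(b) For a fear gap of $y$, we have $y<z<n$ and $h(z+1,y)\succeq z$. We charge this gap to the pair $(z+1,y)$.*

*(c) No pair is charged twice.*

**Proof:** Let $K\prec K'$ be a hope gap of $x$, with $h(x,y)\in K$ and $h(x,y')\in K'$. Since $K$ is not crisp, (6) gives $f(x,y)\succ K$. Lemma 2(a), applied to $\{\pi:\pi\succ K\}$, then shows that

$$w\preceq K\ \Rightarrow\ h(x,w)\preceq K\quad\text{for every prize }w.\tag{7}$$

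In particular $y'\succ K$. Also $y'\prec h(x,y')$, because $K'$ is not crisp.

Let $z$ be the lowest numbered prize with $K\prec z\prec h(x,z)$. Then $y<z\le y'<x$ and $z\prec K'$. If $z-1\preceq K$, then $h(x,z-1)\prec z$ by (7). Otherwise $h(x,z-1)\preceq z-1\preceq z$ by the choice of $z$. In both cases $h(x,z-1)\preceq z$, and

$$h(x,z-1)\sim z\ \Rightarrow\ z-1\sim z.\tag{8}$$

Lemma 2(a), applied to $\{\pi:\pi\succ z\}$, now gives $f(x,z-1)\preceq z$. This proves (a).

Reversing the preference exchanges hope and fear. So we obtain (b), together with

$$f(z+1,y)\sim z\ \Rightarrow\ z+1\sim z.\tag{9}$$

Different hope gaps of one prize contain different prizes $z$, so hope gaps are charged to distinct pairs. The same is true of fear gaps. Suppose $(x,y)$ is charged by one gap of each kind. Then $x\ge y+2$, and

$$h(x,y)\preceq f(x,y)\preceq y+1\preceq x-1\preceq h(x,y).$$

All these lotteries are therefore indifferent. By (8) and (9), $y\sim y+1\sim x-1\sim x$. But the prize $z=y+1$ of the hope gap satisfies $z\prec h(x,z)\preceq x$, a contradiction. ∎

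We come to the main theorem. A preference is *monotone* if improving the prize that a decision gives in some state never worsens the induced lottery.

**Theorem 2** *Let mixtures be defined by a smooth t-norm on $\{0,\dots,k\}$ with $r$ idempotents other than $0$ and $k$. The largest number of indifference classes of a preference on $\Pi_X$ satisfying $\mathcal S_B$ is*

$$N=n+(2k-1)\binom n2-r\binom{n-1}2.\tag{10}$$

*It is attained by a monotone preference that orders the prizes strictly and satisfies $B2$ for every pair of prizes.*

**Proof:**

(Upper bound) There are at most $n+\binom n2$ crisp classes. Each of the $k-1$ levels $0<j<k$ has at most $2\binom n2$ hope and fear classes.

Let $j\in E$. Only $n-1$ prizes can have hope classes, and only $n-1$ can have fear classes. By Lemma 4, the number of gaps is at most the number of pairs with $x\ge y+2$, which is $\binom{n-1}2$. So level $j$ has at most

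$$2(n-1)+\binom{n-1}2=2\binom n2-\binom{n-1}2$$

hope and fear classes. Summing over the levels gives (10).

(Construction) Let $e$ be the least positive element of $E$. We list the two-prize lotteries from worst to best as prize $1$, block $1$, prize $2$, block $2$, and so on up to prize $n$. Block $z$ has two parts.

- Part I lists $\sigma_i(q,z)$ for $1\le i\le2k-e$ and $q>z$, in lexicographic order of $(i,q)$. As an exception, when $i>k$ and $2k-i\in E$, the $n-z$ lotteries with that $i$ are tied.
- Part II lists $\sigma_i(z+1,q)$ for $2k-e<i<2k$ and $q\le z$, in lexicographic order of $(i,q)$.

Every two-prize lottery occurs once. The ties remove $r\sum_{z=1}^{n-1}(n-z-1)=r\binom{n-1}2$ classes, so the list has $N$ classes.

Cut the list just after prize $z<n$, or just after a class of block $z$. We will find a priority rule such that, with $G=\{z+1,\dots,n\}$, the two-prize lotteries in $W^{-1}(G)$ are those after the cut. Lotteries on two good prizes are after the cut, and lotteries on two bad prizes are before it, as required.

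For $y\le z<x$, let $p(x,y)$ be the least $i$ such that $\sigma_i(x,y)$ is after the cut. Then $p(x,y)=2k+1-e$, except as follows.

- After prize $z$, we have $p(x,z)=1$.
- After $\sigma_i(q,z)$ in Part I, we have $p(x,z)=i+[x\le q]$. For a tied class, take $q=n$.
- After $\sigma_i(z+1,q)$ in Part II, we have $p(z+1,y)=i+[y\le q]$.

We use three orders, in which bad prizes increase, good prizes decrease within each run, and runs may be empty:

$$\begin{aligned}
\lhd_1&:\quad 1,\dots,z-1;\ \ n,\dots,z+1;\ \ z\\
\lhd_2&:\quad 1,\dots,z-1;\ \ n,\dots,q+1;\ \ z;\ \ q,\dots,z+1\\
\lhd_3&:\quad 1,\dots,q;\ \ z+1;\ \ q+1,\dots,z;\ \ n,\dots,z+2.
\end{aligned}$$

In the table, $j=2k-i$, and $y$ and $x$ range over $y<z<x$.

| Row | Cut after | Thresholds | Order |
|---|---|---|---|
| 1 | prize $z$ | $t_z=k$, all others $1$ | $\lhd_1$ |
| 2 | Part I, $i<e$ | $t_z=e$, all others $i$ | $\lhd_2$ |
| 3 | Part I, $e\le i<k$ | $t_y=e,\ t_z=k,\ t_x=i+[x\le q]$ | $\lhd_1$ |
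| 4 | Part I, $i\ge k$ | $t_y=e,\ t_z=j,\ t_x=\hat j$ | $\lhd_2$ |
| 5 | Part II | $t_{z+1}=e$, all others $j$ | $\lhd_3$ |

A rule realizes the value $p(x,y)=d(x,y)$ if the good prize $x$ is stronger, and $p(x,y)=2k+1-d(y,x)$ if the bad prize $y$ is stronger.

Consider first a pair not covered by the three exceptions. The bad prize is stronger, and either the two thresholds are equal and at most $e$, or $t_y=e<t_x$. In both cases (5) gives $d(y,x)=e$, as required. For the exceptional pairs, (5) gives the following values.

- In row 1, $d(x,z)=1$.
- In rows 2 and 3, $d(x,z)=i+[x\le q]$.
- In row 4 with $j\notin E$, $d(z,x)=j+[x>q]$.
- In row 4 with $j\in E$, $d(z,x)=j$ for $x\le q$. A prize $x>q$ exists only if $i=j=k$, and then $d(x,z)=k$.
- In row 5, $d(y,z+1)=j+[y>q]$ for all $y\le z$.

These give the required values of $p$.

We have obtained $N-1$ hemispaces, which are nested by Lemma 1(a). Rank each lottery by the number of them that contain it. The upper sets of this ranking are hemispaces, so it satisfies $\mathcal S_B$. It extends the list, so it has $N$ classes and satisfies $B2$ for every pair.

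Finally, in each row a better good prize is stronger than a worse good prize, and a worse bad prize is stronger than a better bad prize. At equal possibility, a stronger prize is active whenever a weaker one is, and it takes priority. The winner of a decision can be found by scoring each state's prize at that state's possibility. Improving the prize of one state thus cannot lower the highest priority of an active good prize, or raise that of an active bad prize. Membership in each hemispace is preserved, which proves monotonicity. ∎

**Corollary 1** *For max-min mixtures, the maximum under $\mathcal S_B$ is $1+k(n-1)(n+2)/2$.*

For $n=2$ this is the $2k+1$ of binary utility. As $n$ grows, its ratio to the number of two-prize lotteries tends to $k/(2k-1)$. On a fine scale with many prizes, even the best criterion therefore has only about half as many classes as there are two-prize lotteries.

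Some of the lost distinctions are ones that a decision maker would want to make.

**Corollary 2** *Let $n\ge3$. A preference satisfying $\mathcal S_B$ can separate all two-prize lotteries iff the smooth t-norm is the Łukasiewicz one. For any other smooth t-norm, let $0<j<k$ be idempotent, assume $\mathcal S_B$, and let $B2$ hold for the three pairs among $x\succ y\succ z$. Then*

$$(j/x,k/z)\succeq(j/x,k/y)\quad\text{or}\quad(k/y,j/z)\succeq(k/x,j/z).$$

**Proof:** The first statement follows from Theorem 2. For the second, suppose both comparisons fail. Then $h_j(x,y)$ is strictly better than both $y$ and $h_j(x,z)$. Apply Lemma 2(a) to the set of lotteries with that property. It shows that $f_j(x,z)\preceq y$ or $f_j(x,z)\preceq h_j(x,z)$, and $B2$ excludes the latter. Dually, $h_j(x,z)\succeq y$. Hence $h_j(x,z)\succeq f_j(x,z)$, contrary to $B2$. ∎

So, for max-min mixtures with $k\ge2$, extending $B2$ to three prizes under $\mathcal S_B$ forces the decision maker to see no gain in some strict improvement of a fully possible prize.

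A decision maker who already has a binary utility may wish only to break its ties. A preference *refines* $QU$ if $QU(\pi)>QU(\rho)$ implies $\pi\succ\rho$. For $0\le i\le k$, let $a$, $b$ and $c$ be the numbers of prizes with utility above, equal to and below $i$. Define

$$M_i=\begin{cases}1+k(b-1)(b+2)/2&\text{if }i=0,\\ a+(k-i+1)\big(bc+\binom{b+1}2\big)&\text{if }0<i<k,\\ (a+b)(b+c)-\binom b2&\text{if }i=k.\end{cases}\tag{11}$$

For $i>k$, let $M_i$ be the number $M_{2k-i}$ computed for the reversed assessment $2k-u$.

**Theorem 3** *For max-min mixtures and any binary utility $QU$, the largest number of indifference classes of a refinement of $QU$ satisfying $\mathcal S_B$ is $\sum_{i=0}^{2k}M_i$.*

**Proof:** Let $Q_i=\{\pi:QU(\pi)=i\}$. We show that $Q_i$ splits into at most $M_i$ classes. We then give a chain of hemispaces that descends from $\{QU\ge i\}$ to $\{QU>i\}$ in $M_i$ strict steps. Joining these chains gives the required refinement.

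By symmetry we may assume $i\le k$. Call the prizes counted by $a$, $b$ and $c$ *upper*, *middle* and *lower*. The middle prizes are $c+1,\dots,c+b$. Put $m=\sum_{x=c+1}^{c+b}x=bc+\binom{b+1}2$.

(Upper bound) The set $Q_0$ consists of all lotteries on the middle prizes, so Corollary 1 applies, the case $b=1$ being trivial. Let $i>0$.

We first show that $Q_i$ contains no hope or fear class $K$ at a level $j<i$. If $f_j(x,y)\in K$, take $H=\{\pi:\pi\succ K\}$. Then

$$x\in H,\qquad y\notin H,\qquad f_j(x,y)\notin H.\tag{12}$$

If instead $h_j(x,w)\in K$, take $H=\{\pi:\pi\succeq K\}$. Then $w\notin H$, and $h_j(x,1)\notin H$ by (4). Lemma 2(a) gives (12) with $y=1$.

In either case $f_j(n,y)\in H$ by (4), so Lemma 2(b) gives $h_j(n,y)\in H$. Since $h_j(n,1)\notin H$, Lemma 2(a) gives $f_j(n,1)\notin H$. This is impossible, because $QU(f_j(n,1))=2k-j>i$.

For $i=k$, all classes in $Q_i$ are therefore crisp. By (4), their number is at most the number of pairs $x\ge y$ with $u(x)\ge k\ge u(y)$, which is $M_k$.

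For $0<i<k$, (4) shows that $Q_i$ has at most $m$ crisp classes. An upper prize $x$ can have hope classes in $Q_i$ only at level $i$. It has at most one, since a gap would give $f_i(x,z-1)\preceq z$ for a middle prize $z$, contrary to (4). This accounts for at most $a$ classes.

All other non-crisp classes in $Q_i$ contain some $h_j(x,y)$ or $f_j(x,y)$ with $x$ middle and $i\le j<k$. There are none if $b=0$. Otherwise fix $j$. At most $b$ prizes have such hope classes, and at most $c+b-1$ have such fear classes. The prize assigned to a gap between them is a middle prize lying strictly below another middle prize. So the gap is charged to a pair $(x,y)$ with $c+2\le x\le c+b$ and $y\le x-2$. By Lemma 4, level $j$ contributes at most

$$b+(c+b-1)+\sum_{x=c+2}^{c+b}(x-2)=m$$

classes. The total is at most $m+a+(k-i)m=M_i$.

(Construction) We modify priority lists by four kinds of moves, none of which enlarges $W^{-1}(G)$:

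- raising a good prize's threshold by one;
- lowering a bad prize's threshold by one;
- moving a bad prize past the good prize just ahead of it;
- declaring a good prize bad.

Each move made below keeps the thresholds nondecreasing along the list and removes a two-prize lottery from $W^{-1}(G)$.

For $i=0$, use the lists from Theorem 2 on the middle prizes. Precede each of them by the upper prizes, taken as good with threshold $1$.

For $i>0$, start with the good prizes $n,\dots,c+1$ at threshold $i$, followed by the lower prizes, taken as bad with threshold $k$. By (3), this list defines $\{QU\ge i\}$.

If $i<k$, treat the middle prizes $x$ in increasing order. At its turn, $x$ is the last good prize and is followed by $x-1$ bad prizes. Raise $t_x$ from $i$ to $k$. Then take the bad prizes one at a time, moving each past $x$ and lowering its threshold from $k$ to $i$. Finally declare $x$ bad. This takes $(k-i+1)x$ moves. All bad prizes now follow all good ones, so their thresholds can be reset to $k$ without changing $W^{-1}(G)$. After all middle prizes have been treated, raise the thresholds of the upper prizes to $i+1$, starting with the last in the list. We reach $\{QU>i\}$ in $(k-i+1)m+a$ moves.

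If $i=k$, move each lower prize past all good prizes. Then, for each middle prize in increasing order, declare it bad and move it past all remaining good prizes. By (3) we reach $\{QU>k\}$. The number of moves is $(a+b)c+b+ab+\binom b2=M_k$. ∎

For instance, if $n=2k+1$ and each binary utility value is assigned to one prize, the $2k+1$ classes of $QU$ can be split into $k^3/3+O(k^2)$ classes under $\mathcal S_B$, and no further.

**Example:** Take four prizes and four levels ($k=3$), as in the example of [6]. There are $175$ lotteries, of which $34$ are two-prize lotteries. Pessimistic utility has at most $4$ classes and binary utility has $7$. Under $\mathcal S_B$, the maximum is $28$ for the minimum and $34$ for the Łukasiewicz t-norm.

For the minimum, the preference built in Theorem 2 compares lotteries by three criteria in turn:

1. the worst prize $z$ with $\pi(z)>0$;
2. the binary utility value $\langle\lambda,\pi(z)\rangle$, where $\lambda=\pi(\{x:x>z\})$;
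3. if $\pi(z)=k$ and $\lambda>0$, the best prize $x>z$ with $\pi(x)=\lambda$.

The cases $z=1,2,3,4$ contribute $12+9+6+1=28$ classes.

Now assess the prizes as $\langle0,3\rangle$, $\langle2,3\rangle$, $\langle3,2\rangle$ and $\langle3,0\rangle$. Then (11) gives $(M_0,\dots,M_6)=(1,3,6,4,6,3,1)$. This binary utility can be refined from $7$ classes to $24$ under $\mathcal S_B$, and not to $25$. ∎

## 5 Conclusion

We have found the exact limit of discrimination for complete and transitive preferences that satisfy betweenness on finite possibilistic lotteries. With max-min mixtures, binary utility reaches this limit for two prizes and falls short of it by a factor of order $n^2$ for $n$ prizes. With any smooth t-norm, each intermediate idempotent level costs exactly $\binom{n-1}2$ classes. The passage from a truncated Spohnian mixture to the minimum therefore costs $(k-1)\binom{n-1}2$ classes.

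For max-min mixtures we have also described all such preferences by priority lists, and we have determined how finely each binary utility can be refined. The extremal preferences are not required to satisfy substitutability or continuity. A complete and transitive criterion that exceeds our bounds must either change the reduction of compound lotteries, as in [13], or rank some mixture strictly above or strictly below both of its components.

## References

[1] S. H. Chew. Axiomatic utility theories with the betweenness property. *Annals of Operations Research* 19, 1989.

[2] E. Dekel. An axiomatic characterization of preferences under uncertainty: weakening the independence axiom. *Journal of Economic Theory* 40, 1986.

[3] D. Dubois, L. Godo, H. Prade and A. Zapico. On the possibilistic decision model: from decision under uncertainty to case-based decision. *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems* 7, 1999.

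[4] H. Fargier and R. Sabbadin. Qualitative decision under uncertainty: back to expected utility. *Artificial Intelligence* 164, 2005.

[5] P. H. Giang and P. P. Shenoy. A qualitative linear utility theory for Spohn's theory of epistemic beliefs. *Proceedings of UAI*, 2000.

[6] P. H. Giang and P. P. Shenoy. A comparison of axiomatic approaches to qualitative decision making using possibility theory. *Proceedings of UAI*, 2001. arXiv:1301.2271.

[7] L. Godo and A. Zapico. Lexicographic combinations of preference relations in the context of possibilistic decision theory. *Mathware & Soft Computing*, 2006.

[8] F. Gul and W. Pesendorfer. Temptation and self-control. *Econometrica* 69, 2001.

[9] R. D. Katz, V. Nitica and S. Sergeev. Characterization of tropical hemispaces by (P,R)-decompositions. arXiv:1210.0117.

[10] G. Mayor and J. Torrens. On a class of operators for expert systems. *International Journal of Intelligent Systems* 8, 1993.

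[11] V. Nitica and S. Sergeev. Tropical convexity over max-min semiring. arXiv:1303.7451.

[12] R. L. Rivest. Learning decision lists. *Machine Learning* 2, 1987.

[13] P. Weng. Qualitative decision making under possibilistic uncertainty: toward more discriminating criteria. *Proceedings of UAI*, 2005. arXiv:1207.1425.
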